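# The Round Complexity of Differentially-Private Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor can be decomposed privately by perturbing it once, or by perturbing every step of an iterative method. The second approach gives far better privacy, but each step costs a pass over the data. We determine how many steps are needed, among all protocols that release linear measurements with smooth additive noise. For a rank-one tensor of dimension $d$, the signal required by $r$ rounds is of order $d^{1/(2^{r+1}-2)}$, with upper and lower bounds that match up to absolute constants. For rank $k\le d/2$, comparable weights and a polylogarithmic signal $s$, the number of rounds needed to recover all components is $\Theta(\log\log d+\log d/\log(s^2d/k))$. Thus $\Theta(\log\log d)$ rounds are optimal at rank $d^{0.99}$, while rank $d/2$ takes $\Theta(\log d/\log\log d)$.

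## 1 Introduction

Orthogonal tensor decomposition is a basic step in learning latent variable models [1]. In large or sensitive applications the tensor is often never formed. It is a sum of updates that arrive in a stream, or of shares held by different parties. Linear measurements of it can still be accumulated and released with noise. Every adaptive batch of measurements then costs one pass over the stream, or one round of aggregation.

Wang and Anandkumar [19] studied two protocols of this kind under entry-level differential privacy. Input perturbation takes one round, and their analysis of it needs a privacy parameter $\varepsilon$ that grows linearly with the dimension $d$. Their noisy power method removes the polynomial dependence on $d$, and takes a logarithmic number of rounds per component. We ask how much of this interaction is necessary.

Write $s$ for the signal measured in units of the privacy noise. Up to logarithmic factors, $s=\varepsilon\lambda$, where $\lambda$ is the weight of a component. For one component we find the full tradeoff. With one, two, three and four rounds, the necessary and sufficient signal is of order
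$$d^{1/2},\qquad d^{1/6},\qquad d^{1/14},\qquad d^{1/30},$$
and a constant signal takes $\log_2\log_2 d\pm O(1)$ rounds.

For many components we give a protocol that does not use deflation. It splits the components into smaller and smaller groups, all in parallel. For a random basis its privacy requirement does not depend on the rank. Its number of rounds does, and we prove that this is unavoidable: at rank $d/2$, no protocol retains the quadratic convergence of the tensor power method.

### 1.1 Related work

**Private tensor decomposition.** The closest work is [19]. For coherence $\mu_0$, it recovers the top component in $\Theta(\log(\lambda_{\max}d))$ rounds when $\varepsilon\lambda_{\min}=\widetilde\Omega(\mu_0k^2)$. Imtiaz and Sarwate [13] study distributed input perturbation, and Cen, Wang and Cho [7] study private federated estimation in tensor factor models. We know of no earlier lower bound on the number of rounds for our problem.

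**Private matrix methods.** Noisy power iteration under entry-level privacy was developed in [10, 9, 4]. D'Orsi and Novikov [8] obtain sharper coherence bounds by computing a singular value decomposition first, which requires access to the whole matrix.

**Lower bounds for adaptive queries.** Simchowitz, El Alaoui and Recht [18] bound the number of matrix-vector products needed for PCA by tracking the growth of information about a planted vector. We follow this plan. Our rounds may contain arbitrarily many measurements, so we control them through Fisher information, as is done for local privacy in [5]. The passage from Fisher to mutual information by a log-Sobolev inequality is known [3].

**Algorithmic ingredients.** Partial-trace initialization comes from tensor PCA [2]. We also use the Newton–Schulz sign iteration [11], McWeeny's purification polynomial [16], and the window doubling of Karp, Miller and Rosenberg [15].

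### 1.2 Notation and Preliminaries

Throughout, $d$ exceeds an absolute constant, and $c,C$ denote positive absolute constants. We write $\|\Delta\|_1$ for the sum of the absolute entries of a tensor and $\mathrm{Sym}$ for the average over permutations of its modes. The vector $T(I,x,y)$ has entries $\sum_{b,c}T_{abc}x_by_c$. The input is
$$T=\sum_{i=1}^k\lambda_iv_i^{\otimes3},\qquad \lambda\le\lambda_i\le2\lambda,$$
where the weights are fixed and $V=(v_1,\dots,v_k)$ has orthonormal columns. An algorithm *recovers* $T$ if it outputs $k$ vectors that, after a permutation, satisfy $\|\hat v_i-v_i\|_2\le1/4$ for all $i$.

**Definition 1.1 (Linear protocol).** In each round, the analyst chooses a linear map $A$ from symmetric tensors to some $\mathbb R^m$, and a positive, locally Lipschitz density $p$ on $\mathbb R^m$ with finite Fisher information. Both may depend on earlier answers. The answer is $A(T)+z$, with fresh noise $z\sim p$. The round has *level at most $\rho$* if
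$$\mathbb E\,\langle A(\Delta),\nabla\log p(z)\rangle^2\le\rho\|\Delta\|_1^2\quad\text{for every symmetric }\Delta. \tag{1}$$
The *signal* is $s=\lambda\sqrt\rho$.

For Gaussian noise, the level is the squared ratio of sensitivity to standard deviation. Laplace noise calibrated to $\varepsilon$-privacy has level at most $\varepsilon^2$. Both private methods of [19] are linear protocols.

Call two symmetric tensors neighbors if $\|T-T'\|_1\le1$. Up to a factor of 6 in scale, this includes the neighbors of [19].

**Proposition 1.1 (Privacy).** A protocol with Gaussian noise and predetermined levels summing to at most $\rho$ is $(\rho/2+\sqrt{2\rho\log(1/\delta)},\,\delta)$-differentially private for every $\delta\in(0,1)$.

*Proof.* A Gaussian round of level $\rho_t$ satisfies $(\rho_t/2)$-zero-concentrated privacy. These parameters add under adaptive composition, and parameter $\alpha$ implies $(\alpha+2\sqrt{\alpha\log(1/\delta)},\delta)$-privacy [6]. ∎

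For $\varepsilon\le 8\log(1/\delta)$ we may therefore take $s=\varepsilon\lambda/\sqrt{8\log(1/\delta)}$. Our algorithms use Gaussian noise of *total* level at most $\rho$, on every symmetric input. Our lower bounds allow level $\rho$ in *each* round and unlimited computation.

**Assumption 1.1 (Incoherence).** The basis $V$ is fixed or random, and for every fixed $a\in\mathbb R^k$,
$$\Pr\big[\|Va\|_\infty>\sqrt{\mu/d}\,\|a\|_2\big]\le d^{-10}.$$

A fixed basis with coherence $\mu_0=\frac dk\max_j\|V^\top e_j\|_2^2$, as in [19], satisfies this with $\mu=\mu_0k$. A uniformly random basis satisfies it with $\mu=100\log d$. By Hoeffding's inequality, $\mu=O(\log d)$ also suffices for any basis with entries $O(d^{-1/2})$ whose columns are given independent random signs.

## 2 Rounds and Privacy for a Single Component

Algorithm 1 begins with a partial trace. It then runs power iterations on sign vectors, so that every query has sensitivity at most one. Round $t$ has level at most $2^{-t}\rho$, and the memory is $O(d)$.

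> **Algorithm 1: Private power method with sign vectors**
>
> **Input:** number of rounds $r$, level $\rho$. Let $\sigma_t^2=2^t/\rho$, and let $z_t\sim\mathcal N(0,I_d)$ be independent.
>
> 1. *Initialization:* release $y_1=\sum_bT(I,e_b,e_b)+\sigma_1z_1$.
> 2. *Power iteration:* for $t=1,\dots,r-1$, put $f_t=\mathrm{sign}(y_t)$ and release $y_{t+1}=T(I,f_t,f_t)+\sigma_{t+1}z_{t+1}$.
>
> **Output:** $\hat v=y_r/\|y_r\|_2$.

**Theorem 2.1 (Recovery in $r$ rounds).** Let $T=\lambda v^{\otimes3}$ satisfy Assumption 1.1 with $\mu\le d^{1/3}$. Let $s\ge C$ and $1\le r\le\lceil\log_2\log_2d\rceil$. With probability at least $0.9$,
$$\|\hat v-v\|_2\le4\sqrt d\Big(\frac8s\Big)^{2^r-1}+\frac{16\cdot2^{r/2}\mu}{s\sqrt d}.$$
In particular, Algorithm 1 recovers $T$ when $s\ge C\,d^{1/(2^{r+1}-2)}$.

**Theorem 2.2 (Matching lower bound).** Let $v$ be uniform on the unit sphere and let $s\ge1$. Suppose that an $r$-round linear protocol, of level at most $\rho$ in each round, recovers $\lambda v^{\otimes3}$ with probability at least $1/2$. Then
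$$s\ge c\,d^{1/(2^{r+1}-2)}.$$

The constants do not depend on $r$. The proofs are in Appendices A and B. Both follow the same recursion: an analyst who has $K$ units of information about $v$ can obtain about $s^2K^2$ units in the next round, and recovery takes about $d$ units.

**Comparison with input perturbation.** Input perturbation followed by the power method is analyzed in [19] for $s=\widetilde\Omega(d)$. Sum-of-squares decoding [12] lowers this to $\widetilde\Omega(d^{3/4})$. Theorems 2.1 and 2.2 show that the optimal one-round threshold is $\sqrt d$, and that releasing $d$ numbers attains it. They also show that no fixed number of rounds removes the polynomial dependence on $d$.

## 3 Recovering All Components

Running $k$ power methods separately divides the privacy budget by $k$. We avoid this by sharing work between components. Define
$$x*y=T(I,x,y)/\lambda,\qquad \tilde x_i=(\lambda_i/\lambda)\langle v_i,x\rangle .$$
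In the coordinates $\tilde x$, the product $*$ is entrywise multiplication. A set $\mathcal A\subseteq[k]$ has the indicator vector $\pi_{\mathcal A}=\sum_{i\in\mathcal A}(\lambda/\lambda_i)v_i$, and multiplying indicators intersects the sets. Indicators of smaller sets have smaller entries, so their products have lower sensitivity. This pays for the larger number of sets in a finer partition.

We give each component a random label of $L=\lceil\log_28k\rceil$ signs. A *pattern of length $\ell$* is an interval of $\ell$ positions in $[L]$, together with a sign at each position. For each pattern of the current length, the algorithm stores an approximate indicator of the components whose labels match it.

Put $\Lambda=\log d$ and
$$b=\Big\lfloor\log_2\frac{s\sqrt{d/k}}{\mu\Lambda^{10}}\Big\rfloor,\qquad \nu_\ell=\Lambda^{-3}\sqrt{\frac{k}{d\,2^\ell}},\qquad \eta=\frac{20\mu\Lambda^6}{s}\sqrt{\frac kd}.$$

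A batch of $Q$ *private products* $x\circledast y$ with threshold $\beta$ takes one round. The entries of the factors are clipped to $[-\beta,\beta]$, and each product $x*y$ is released with independent $\mathcal N(0,\sigma^2I_d)$ noise, where
$$\sigma=\Lambda^2\sqrt Q\,\beta^2/s. \tag{2}$$
The batch has sensitivity at most $\sqrt Q\beta^2/\lambda$, so its level is at most $\rho/\Lambda^4$.

> **Algorithm 2: Private decomposition by splitting**
>
> **Input:** $k,\lambda,\mu,\rho$. Run Steps 1–4 in $\lfloor\Lambda^2\rfloor$ independent parallel copies.
>
> **Subroutine** $\mathrm{Merge}(\ell,\ell',\bar\nu)$, for $\ell\le\ell'\le2\ell$, with threshold $3\sqrt\mu\Lambda^4\bar\nu$. For every pattern of length $\ell'$, in parallel, take the stored vectors $h,h'$ of its first $\ell$ and last $\ell$ positions. Compute $x=h\circledast h'$ and $y=x\circledast x$, and store $3y-2\,x\circledast y$.
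>
> 1. *Labeling* (threshold $\Lambda\sqrt\mu$): for each $j\in[L]$ in parallel, draw $g,g'\sim\mathcal N(0,I_d)$ and set $x=\Lambda^{-2}(g\circledast g')$. Repeat $x\gets(3x-x\circledast(x\circledast x))/2$ for $J=\lceil C\log\Lambda\rceil$ steps. Put $y_\pm=(x\circledast x\pm x)/2$, and store $y_\pm\circledast y_\pm$ for the sign $\pm$ at position $j$.
> 2. *Amplification:* set $\bar\nu=\Lambda^{-3}$. While $\bar\nu>\nu_1$, run $\mathrm{Merge}(1,1,\bar\nu)$ and set $\bar\nu\gets\max\{\bar\nu^{3/2},\nu_1\}$.
> 3. *Splitting:* set $\ell=1$. While $\ell<L$, run $\mathrm{Merge}(\ell,\ell',\nu_\ell)$ with $\ell'=\min\{2\ell,\ell+b,L\}$ and set $\ell\gets\ell'$.
> 4. *Polishing:* run $\mathrm{Merge}(L,L,\nu_L)$ three times. With the same threshold, keep each stored $x$ for which $\|x\circledast x-x\|_2\le2\eta$ and $\|x\|_2\ge1/4$.
> 5. *Selection:* scan the vectors kept by all copies in order of increasing norm. Accept a vector if its inner product with every accepted vector is at most $1/8$.
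>
> **Output:** $(\hat\lambda,\hat v)=(\lambda/\|x\|_2,\ x/\|x\|_2)$ for each accepted $x$.

**Theorem 3.1 (Recovery of all components).** There is an absolute constant $C_0$ such that the following holds. Suppose that $1\le k\le d$, Assumption 1.1 holds, and $\log^{C_0}d\le s/\mu\le d$. Algorithm 2 has total level at most $\rho$, uses $\widetilde O(dk)$ memory and polynomial time, and takes
$$O\Big(\log\log d+\frac{\log k}{\log\big(s^2d/(\mu^2k)\big)}\Big)$$
rounds. With probability at least $0.9$ it returns $k$ pairs that, after a permutation, satisfy
$$\|\hat v_i-v_i\|_2+\frac{|\hat\lambda_i-\lambda_i|}{\lambda_i}=\widetilde O\Big(\frac\mu s\sqrt{\frac kd}\Big)\qquad\text{for all }i.$$

The proof is in Appendix C. If $s/\mu>d$, one can run the algorithm at a smaller level.

For a fixed basis the requirement is $\varepsilon\lambda=\widetilde\Omega(\mu_0k)$ for all components, compared with $\widetilde\Omega(\mu_0k^2)$ for the top component in [19]. For a random basis it is $\varepsilon\lambda=\widetilde\Omega(1)$ at every rank. Unlike [19], we assume comparable weights, and our logarithmic factors are larger.

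The second term in the number of rounds is necessary.

**Theorem 3.2 (Lower bound at large rank).** Let $2\le k\le d/2$, let $V$ be uniformly random, and let all weights equal $\lambda$. Suppose that an $r$-round linear protocol, of level at most $\rho$ in each round, recovers $T$ with probability at least $1/2$. Then
$$\big(1+C\,r\,s^2d/k\big)^r\ge c\,d.$$

The obstruction is orthogonality. Quadratic convergence needs a query vector with large correlation with the component sought. A sign vector $f$ has $\sum_i\langle f,v_i\rangle^2\le d$, so its squared correlation with a typical component is $O(d/k)$, whatever the analyst knows. Appendix B turns this observation into a bound for arbitrary queries.

**Corollary 3.1 (Round complexity).** Let $1\le k\le d/2$ and $\log^Cd\le s\le\exp(\sqrt{\log d})$. Consider linear protocols of total level at most $\rho$ that recover $T$ with probability at least $0.9$ whenever Assumption 1.1 holds with $\mu=100\log d$. The least number of rounds of such a protocol is
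$$\Theta\Big(\log\log d+\frac{\log d}{\log(s^2d/k)}\Big).$$

*Proof.* Theorem 3.1 gives the upper bound.

For the first term of the lower bound, take $v_1$ uniform on the sphere of the first $\lfloor d/2\rfloor$ coordinates. Take the other components uniformly random in the remaining coordinates. This basis satisfies the assumption. After conditioning on $v_2,\dots,v_k$, we have a rank-one problem in dimension $\lfloor d/2\rfloor$ with a list of $k$ guesses. The proof of Theorem 2.2 allows such lists, and gives $2^{r}\ge c\sqrt{\log d}$.

For $k=1$ the second term is at most one. For $k\ge2$ it follows from Theorem 3.2, since we may assume $r\le\log d\le s$. ∎

## 4 Conclusion

For a single component, each additional round more than halves the exponent of $d$ in the privacy requirement, and no linear protocol does better. At polylogarithmic signal, $O(\log\log d)$ rounds suffice up to rank $d^{1-\Omega(1)}$, but not at rank $d/2$.

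Our results concern exactly orthogonal tensors. The lower bounds apply to linear protocols, and not to a curator who holds $T$ and may compute any function of it. Two questions remain open. One is to allow widely different weights in Theorem 3.1. The other is the round complexity at large rank when $s$ is a small power of $d$, where our bounds leave a gap between a constant and $\log\log d$.

## Appendix A: Proof of Theorem 2.1

Put $D=\sqrt{d/\mu}$ and condition on a $v$ with $\|v\|_\infty\le1/D$. We have $y_t/\sigma_t=a_tv+z_t$, where
$$a_1=s/\sqrt2,\qquad a_{t+1}=s\,2^{-(t+1)/2}\langle f_t,v\rangle^2,$$
and $a_t$ is independent of $z_t$. Let $b_t=2^{t/2}(s/8)^{2^t-1}$ and $m_t=\min\{b_t,D\}$. Note that $a_1\ge b_1$.

Suppose that $a_t\ge m_t$. The normal distribution function $\Phi$ satisfies $2\Phi(x)-1\ge\frac23\min\{x,1\}$ for $x\ge0$. Conditionally on the past,
$$\mathbb E\langle f_t,v\rangle=\sum_j|v(j)|\,\big(2\Phi(a_t|v(j)|)-1\big)\ge\tfrac23m_t.$$
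By Hoeffding's inequality, $\langle f_t,v\rangle\ge m_t/2$ except with probability $\exp(-m_t^2/72)$. In that case
$$a_{t+1}\ge\tfrac14s\,2^{-(t+1)/2}m_t^2=\min\big\{b_{t+1},\ \tfrac14s\,2^{-(t+1)/2}D^2\big\}\ge m_{t+1}.$$
The last step uses $D\ge d^{1/3}$ and $2^r\le2\log_2d$.

For $s\ge C$, the failure probabilities sum to at most $0.05$. Otherwise $a_r\ge\min\{b_r,\frac14s2^{-r/2}D^2\}$. Finally, $\|\hat v-v\|_2\le2\|z_r\|_2/a_r$, and $\|z_r\|_2\le2\sqrt d$ with probability $1-o(1)$. ∎

## Appendix B: Proofs of the lower bounds

### B.1 Information carried by a transcript

We may fix the analyst's internal randomness. For one round, define positive semidefinite quadratic forms on tensors, matrices and vectors by
$$G[X]=\mathbb E\langle A(\mathrm{Sym}X),\nabla\log p(z)\rangle^2,\qquad M[X]=\frac1{\rho d}\sum_aG[e_a\otimes X],\qquad N[x]=\frac1d\sum_aM[e_a\otimes x].$$
These forms are determined by the earlier answers. Since $\|\mathrm{Sym}(e_a\otimes e_b\otimes e_c)\|_1=1$, condition (1) bounds the diagonal of $G$ by $\rho$. Hence all entries of $M$ and $N$ are at most one in absolute value, and $\operatorname{tr}N\le d$. Also $M[x\otimes y]=M[y\otimes x]$.

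**Lemma B.1.** Let $\theta$ be uniform on the unit sphere of an $n$-dimensional space, $n\ge3$. Let $Y$ be a sequence of adaptive observations, each with a positive conditional density that is Lipschitz in $\theta$. Suppose that the score $S_j$ of observation $j$, the gradient in $\theta$ of its log conditional density, has conditional mean zero. Then
$$I(\theta;Y)\le\frac1n\sum_j\mathbb E\|S_j\|_2^2 .$$
For a round of a linear protocol on a smooth family $T(\theta)$, the conditional expectation of $\|S_j\|_2^2$ is at most $\sum_aG[\partial_aT(\theta)]$.

*Proof.* Let $P(y|\theta)$ be the density of the transcript. Apply Lemma D.1 to $\sqrt{P(y|\cdot)}$ and integrate over $y$. This gives
$$I(\theta;Y)\le\frac{\mathbb E\|\sum_jS_j\|_2^2}{2(n-1)}.$$
Given $\theta$, the scores are martingale differences, so their second moments add.

For a linear round, the Euclidean score has entries $-\langle A(\partial_aT),\nabla\log p(z)\rangle$ almost everywhere. They have mean zero, because finite Fisher information makes $\nabla p$ integrable and so $\int\nabla p=0$. Projection onto the tangent space of the sphere only decreases the norm. ∎

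### B.2 Proof of Theorem 2.2

We allow the output to be a list of at most $d$ points, one of which must be within $1/4$ of $v$.

Since $\partial_a(\lambda v^{\otimes3})=3\lambda\,\mathrm{Sym}(e_a\otimes v\otimes v)$, a round contributes at most $9s^2d\,M[v\otimes v]$ to the sum in Lemma B.1. Rare transcripts may make this very large. We remove them with a randomized stopping rule that itself reveals little about $v$.

*Stopping rule.* For the forms of round $t$, let
$$h_t(v)=M[v\otimes v]+N[v]+1.$$
Just before that round, stop with probability $h_t/(B_t+h_t)$, where the number $B_t$ is chosen below. Record the decision in the transcript. Let $I_t$ be the mutual information between $v$ and this transcript through round $t$.

*Information in a stopped round.* We have $h_t=\|\Psi\|_2^2$ for $\Psi(v)=(M^{1/2}(v\otimes v),\,N^{1/2}v,\,1)$. Therefore
$$\big\|\nabla\sqrt{h_t}\big\|_2^2\le\sum_a\|\partial_a\Psi\|_2^2=4d\,N[v]+\operatorname{tr}N\le4d\,h_t.$$
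The stopping probability is $\sin^2\chi$ with $\chi=\arctan\sqrt{h_t/B_t}$. The score of the decision has mean zero and second moment
$$4\|\nabla\chi\|_2^2=\frac{4B_t\|\nabla\sqrt{h_t}\|_2^2}{(B_t+h_t)^2}\le4d.$$
The round itself is reached with probability $B_t/(B_t+h_t)$, so it contributes at most $9s^2dB_t$. Lemma B.1 gives
$$1+I_t\le K_t:=1+\sum_{j\le t}(4+9s^2B_j). \tag{3}$$

*Probability of stopping.* Fix the forms, and let $v$ be uniform and independent of them. The fourth moments of $v$ are sums of three pairings divided by $d(d+2)$. Each pairing selects $d^2$ entries of $M$, so $\mathbb EM[v\otimes v]\le3$. Also $\mathbb EN[v]\le1$.

By Lemma D.2, $\|\sqrt{h_{t+1}}\|_{L^m}\le4m$ for $m\ge2$. Hence $\mathbb E\exp(\sqrt{h_{t+1}}/C_1)\le2$ for an absolute constant $C_1$. Set $h_{t+1}=0$ if the protocol has already stopped. Under the true joint law, Lemma D.3 and (3) give $\mathbb E\sqrt{h_{t+1}}\le C_1K_t$.

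Since $h/(B+h)\le\sqrt h/(2\sqrt B)$, the choice
$$B_{t+1}=(10\,C_12^tK_t)^2$$
makes the total stopping probability at most $\sum_{t\ge0}2^{-t}/20=1/10$.

*Solving the recursion.* For $s\ge1$ we now have $K_0=1$ and $K_{t+1}\le C_2s^24^tK_t^2$. The numbers $x_t=4^{t+1}C_2s^2K_t$ satisfy $x_{t+1}\le x_t^2$. It follows that
$$I_r\le K_r\le(4C_2s^2)^{2^r-1}.$$

The stopped protocol finishes and succeeds with probability at least $0.4$. If $v$ were independent of the transcript, Lemma D.4 would bound this probability by $de^{-d/8}$. Lemma D.3 yields $I_r\ge d/40$. Comparing the two bounds proves the theorem. ∎

### B.3 Proof of Theorem 3.2

Group the components into $m=\lfloor k/2\rfloor$ pairs. Put
$$u_j=\frac{v_{2j-1}+v_{2j}}{\sqrt2},\qquad w=\frac{v_1-v_2}{\sqrt2},\qquad \Xi=(u_1,v_3,\dots,v_k).$$
Given $\Xi$, the vector $w$ is uniform on the sphere of a subspace of dimension $n=d-k+1\ge d/2$. Moreover,
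$$v_1^{\otimes3}+v_2^{\otimes3}=\frac{1}{\sqrt2}\Big(u_1^{\otimes3}+3\,\mathrm{Sym}(u_1\otimes w\otimes w)\Big).$$
With $\theta=w$, round $t$ therefore contributes at most $18s^2d\,q_t$ in Lemma B.1, where $q_t=M_t[u_1\otimes w]$.

Permuting the pairs changes neither $T$ nor the law of $V$. The $u_j$ are orthonormal, so
$$\mathbb EN_t[u_1]=\frac1m\,\mathbb E\sum_jN_t[u_j]\le\frac1m\,\mathbb E\operatorname{tr}N_t\le\frac dm.$$
Stop before the first round in which $N_t[u_1]>B:=10rd/m$, and set $q_t=0$ from that round on. By Markov's inequality, stopping has probability at most $1/10$. Given $\Xi$, the decision depends only on earlier answers, so it carries no further information.

Let $I_t$ be the mutual information between $w$ and the stopped transcript through round $t$, conditional on $\Xi$. Lemma B.1 gives
$$1+I_t\le K_t:=1+36s^2\sum_{j\le t}\mathbb Eq_j.$$

Given $\Xi$ and the earlier answers, $q_t$ is a positive semidefinite quadratic form in $w$ with trace at most $dB$. For a conditionally independent copy of $w$, its mean is at most $dB/n\le2B$. Lemma D.2 then gives $\mathbb E\exp(q_t/(C_3B))\le2$ for that copy. Under the true law, Lemma D.3 gives $\mathbb Eq_t\le C_3BK_{t-1}$. Hence
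$$I_r\le K_r\le(1+36C_3s^2B)^r.$$

On success, $w$ is within $\sqrt2/4<1/2$ of one of the $k^2$ points $(\hat v_i-\hat v_j)/\sqrt2$. The stopped protocol succeeds with probability at least $0.4$. For a conditionally independent $w$, Lemma D.4 bounds the probability of being this close by $k^2e^{-n/8}$. Thus $I_r\ge cd$ by Lemma D.3. Since $B\le30rd/k$, the theorem follows. ∎

## Appendix C: Proof of Theorem 3.1

### C.1 Cost and a good event

Steps 1 and 2 take $O(\log\Lambda)$ rounds. Step 3 takes $O(\log L+L/b)$ rounds, and Step 4 takes ten. For $C_0\ge20$ we have $b\ge c\log(s^2d/(\mu^2k))$, which gives the stated number of rounds.

There are at most $\Lambda^2$ rounds and $\Lambda^2$ copies, so the total level is at most $\rho$. Each copy stores $O(L2^L)$ vectors. This proves the claims about privacy and resources.

We analyze the run with the same randomness and no clipping. We will show that no factor exceeds its threshold, so this run coincides with the real one. Write $x_\perp=(I-VV^\top)x$. Then
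$$\|\tilde x\|_2\le2\|x\|_2,\qquad \|x\|_2\le\|\tilde x\|_2+\|x_\perp\|_2,\qquad (x*y)_\perp=0.$$

In each copy, let $\xi_{ij}=\Lambda^{-2}\tilde g_i\tilde g_i'$, where $g,g'$ are drawn for position $j$. These variables are independent and symmetric. The label of component $i$ has sign $\mathrm{sign}(\xi_{ij})$ at position $j$.

Call this sign *clear* if $|\xi_{ij}|\ge\Lambda^{-6}$. It is unclear with probability at most $2\Lambda^{-2}$. A pattern *excludes* $i$ if some clear sign of $i$ disagrees with it. It *includes* $i$ if all signs of $i$ in its interval are clear and agree with it. For a pattern of length $\ell\le L\le2\Lambda$,
$$\Pr[i\text{ is not excluded}]\le(1/2+\Lambda^{-2})^\ell\le2\cdot2^{-\ell}. \tag{4}$$

**Lemma C.1.** With probability $1-o(1)$, all of the following hold.

(a) Every standard Gaussian vector $z$ drawn satisfies $\|z\|_\infty,\|\tilde z\|_\infty,\|z_\perp\|_\infty\le\Lambda$.

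(b) Every computed vector satisfies $\|x\|_\infty\le\sqrt{\mu/d}\,\|\tilde x\|_2+\|x_\perp\|_\infty$.

(c) Every pattern of length $\ell$ excludes all but at most $\Lambda^2k2^{-\ell}$ components.

(d) For every $i$, some pattern of length $L$ in some copy includes $i$ and excludes all other components.

*Proof.* There are $\widetilde O(d)$ vectors and patterns. Part (a) is a Gaussian tail bound.

For (b), the noise scales are deterministic. Each $\tilde x$ is therefore a function of the weights and of the projections $V^\top z$ of the Gaussian vectors drawn. Given $V$, these projections are independent standard Gaussians, so they are jointly independent of $V$. Apply Assumption 1.1 to the coefficients $(\lambda\tilde x_i/\lambda_i)_i$, whose norm is at most $\|\tilde x\|_2$.

Part (c) follows from (4), Chernoff's bound and $k2^{-\ell}\ge1/16$.

For (d), consider the pattern given by the label of $i$. In each copy it has the required property with probability at least $(1-2L\Lambda^{-2})(1-2k2^{-L})\ge1/2$. The copies are independent. ∎

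Assume this event from now on. By (2) and (a), the noise in a private product changes each entry of $\tilde x$ and $x_\perp$ by at most
$$\Lambda^3\sqrt Q\,\beta^2/s. \tag{5}$$

### C.2 Accuracy of the stored vectors

Call $x$ *$\nu$-accurate* for a pattern if:

- $\|x_\perp\|_\infty\le\nu$, and $\tilde x_i\in[-\nu,1+\nu]$ for all $i$;
- $|\tilde x_i|\le\nu$ for every excluded $i$;
- $|\tilde x_i-1|\le\nu$ for every included $i$.

**Lemma C.2 (Labeling).** If $C_0$ is large enough, Step 1 clips nothing and stores $\Lambda^{-3}$-accurate vectors.

*Proof.* Without noise, coordinate $i$ starts at $\xi_{ij}\in[-1,1]$ and evolves by $\varphi(t)=(3t-t^3)/2$. This odd map preserves $[-1,1]$ and is increasing there. It satisfies $\varphi(t)\ge11t/8$ on $[0,1/2]$ and $1-\varphi(t)\le\frac34(1-t)$ on $[1/2,1]$. Thus $J=O(\log\Lambda)$ steps bring every clear coordinate within $\Lambda^{-4}$ of its sign. The final maps $t\mapsto((t^2\pm t)/2)^2$ send $[-1,1]$ into $[0,1]$, and on $\{-1,1\}$ they are the indicators of the two signs.

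By (5), each product has error at most $\tau=\mu\Lambda^6/s$. The map $\varphi$ is 5-Lipschitz on $[-2,2]$, and a step multiplies $x_\perp$ by $3/2$ before adding noise. By induction, all entries of $\tilde x$ and $x_\perp$ stay within $O(5^J\tau)=\Lambda^{O(1)}\mu/s$ of their noiseless values. This is at most $\Lambda^{-4}$ for large $C_0$, which proves accuracy.

By (b), all computed factors have entries $O(\sqrt\mu)$. By (a), the entries of $g,g'$ are at most $\Lambda$. Neither exceeds the threshold. ∎

**Lemma C.3 (Merging).** Suppose that the stored vectors of length $\ell$ are $\nu$-accurate, and that
$$\max\{\nu,\nu_\ell\}\le\bar\nu\le\Lambda^{-3},\qquad \tau:=\mu\Lambda^{12}2^{\ell'/2}\bar\nu^2/s\le\nu.$$
Then $\mathrm{Merge}(\ell,\ell',\bar\nu)$ clips nothing and stores $(64\nu^2+8\tau)$-accurate vectors.

*Proof.* Each batch has $Q\le L2^{\ell'}$ products, so (5) is at most $\tau$. The two intervals of length $\ell$ cover the interval of length $\ell'$. Hence $x=h\circledast h'$ is $4\nu$-accurate for the longer pattern, and $y=x\circledast x$ is $10\nu$-accurate.

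By (c), each factor has at most $\Lambda^2k2^{-\ell}=\Lambda^8d\nu_\ell^2$ non-excluded coordinates. By (b), its entries are at most
$$\sqrt{\mu/d}\,\big(2\Lambda^4\sqrt d\,\bar\nu+10\nu\sqrt d\big)+10\nu\le3\sqrt\mu\Lambda^4\bar\nu,$$
which is the threshold.

Coordinate $i$ of the new vector is within $8\tau$ of $\psi(\tilde x_i)$, where $\psi(t)=3t^2-2t^3$. The entries of its perpendicular part are at most $5\tau$. The map $\psi$ sends $[-4\nu,1+4\nu]$ into $[0,1]$. It sends points within $4\nu$ of $0$ or $1$ to points within $64\nu^2$ of the same value. ∎

We apply Lemma C.3 to each remaining step.

*Amplification.* Here $\nu=\bar\nu$ and $\tau\le\nu^2$. The new accuracy is at most $72\nu^2\le\nu^{3/2}$. Step 2 therefore ends with $\nu_1$-accurate vectors.

*Splitting.* Here $\nu=\bar\nu=\nu_\ell$. Since $\ell'\le2\ell$ and $\ell'-\ell\le b$,
$$\frac{\nu_\ell^2}{\nu_{\ell'}}=\Lambda^{-3}\sqrt{k/d}\;2^{\ell'/2-\ell}\le\Lambda^{-3},\qquad \frac{\tau}{\nu_{\ell'}}=\frac{\mu\Lambda^9\sqrt{k/d}\;2^{\ell'-\ell}}{s}\le\Lambda^{-1}.$$
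The new vectors are $\nu_{\ell'}$-accurate. Step 3 ends at accuracy $\nu_L\le\Lambda^{-3}d^{-1/2}$.

*Polishing.* Here
$$\tau\le\tau_*:=\frac{\mu\Lambda^6\sqrt k}{ds}=\frac{\eta}{20\sqrt d},\qquad d^{-2}\le\tau_*\le\frac{\nu_L}{16}.$$
Each merge changes an accuracy $\nu\in[\tau_*,\nu_L]$ to at most $d^{-1/2}\nu+8\tau_*$. After three merges, the vectors are $10\tau_*$-accurate.

### C.3 Selection

For each $i$, the vector of the pattern in (d) is within $\eta$ of $\pi_{\{i\}}$ and satisfies $\|x*x-x\|_2\le1.5\eta$. The noise in the test of Step 4 has norm at most $0.1\eta$, so this vector is kept.

Conversely, any kept vector has $\|x*x-x\|_2\le3\eta$. Hence $\|x_\perp\|_2\le3\eta$ and $\sum_i(\tilde x_i^2-\tilde x_i)^2\le(6\eta)^2$. Since $\mathrm{dist}(t,\{0,1\})\le2|t^2-t|$, the vector $x$ is within $15\eta$ of some $\pi_{\mathcal A}$. The set $\mathcal A$ is nonempty because $\|x\|_2\ge1/4$, and $|\mathcal A|\le\Lambda^2$ by (c).

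Squared norms and inner products of kept vectors are therefore within $O(\Lambda\eta)=o(1)$ of those of the corresponding indicators. Now $\langle\pi_{\mathcal A},\pi_{\mathcal A'}\rangle$ is zero for disjoint sets and at least $1/4$ otherwise. If $|\mathcal A|\ge2$ and $i\in\mathcal A$, then $\|\pi_{\mathcal A}\|_2^2\ge\|\pi_{\{i\}}\|_2^2+1/4$. So the scan meets a vector for $\{i\}$ before any vector for $\mathcal A$.

By induction along the scan, Step 5 accepts the first vector for each singleton and rejects all others. Since $\pi_{\{i\}}=(\lambda/\lambda_i)v_i$ has norm in $[1/2,1]$, the output satisfies $\|\hat v_i-v_i\|_2+|\hat\lambda_i-\lambda_i|/\lambda_i=O(\eta)$. ∎

## Appendix D: Technical lemmas

Below, $\theta$ is uniform on the unit sphere of $\mathbb R^n$, with $n\ge3$.

**Lemma D.1 (Log-Sobolev inequality [17]).** For every Lipschitz function $f$ on the sphere,
$$\mathbb E[f^2\log f^2]-\mathbb E[f^2]\log\mathbb E[f^2]\le\frac2{n-1}\,\mathbb E\|\nabla f\|_2^2.$$

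**Lemma D.2 (Polynomial moments).** Let $F$ be a vector of homogeneous polynomials of degree $j$. For $m\ge2$,
$$\big(\mathbb E\|F(\theta)\|_2^m\big)^{1/m}\le(m-1)^{j/2}\big(\mathbb E\|F(\theta)\|_2^2\big)^{1/2}.$$

*Proof.* For a scalar polynomial of a standard Gaussian vector $g$, this is hypercontractivity [14, Chapter 5]. Minkowski's inequality in $L^{m/2}$ extends it to vectors. Write $g=R\theta$ with $R$ independent of $\theta$, and use $\|R^j\|_{L^m}\ge\|R^j\|_{L^2}$. ∎

**Lemma D.3 (Donsker–Varadhan and Fano inequalities).** Let $P,P'$ be probability measures with $\mathrm{KL}(P\|P')=I$. If $\mathbb E_{P'}e^F\le2$, then $\mathbb E_PF\le I+\log2$. For every event $\mathcal E$,
$$I\ge P(\mathcal E)\log\frac1{P'(\mathcal E)}-\log2.$$

**Lemma D.4 (Spherical caps).** For every $x\in\mathbb R^n$, $\Pr[\|\theta-x\|_2\le1/2]\le e^{-n/8}$.

*Proof.* If the ball contains a unit vector $u$, then every unit vector in it has inner product at least $1/2$ with $u$. Apply the standard bound $\Pr[\langle\theta,u\rangle\ge t]\le e^{-nt^2/2}$. ∎
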